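# Bootstrapping First-Price Pacing Equilibrium under Arbitrary Nonstationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap theory for first-price pacing equilibrium (FPPE) assumes i.i.d. items. We let the items be an arbitrary stochastic process with bounded values. The target is the equilibrium of the average conditional distribution of the items, which is the usual limit market in the i.i.d. case.

Fix the number $n$ of buyers and let the number $t$ of items grow. If the average conditional distribution converges smoothly to a nonrandom market without degenerate buyers, the miscoverage of a nondegenerate percentile interval at most doubles. Otherwise, for large $n$, one regime change can make the coverage arbitrarily small. Yet for every process, with no smoothness or nondegeneracy condition, every bootstrap region of nominal miscoverage $t^{-\kappa}$ comes within $o(\sqrt{\log t/t})$ of the target when $\kappa>(n-1)/2$. This exponent is sharp. For strongly convex stochastic programs with convex Lipschitz losses on compact convex subsets of $\mathbb R^d$, the sharp exponent is $d/2$.

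For large markets we give a finite-sample confidence band computed from the margins of the observed auctions, and a matching lower bound for all estimators. With equal budgets $c/n$, multipliers bounded below and $t\ge Cn^2$, the minimax error for the worst buyer has order $n\sqrt{\log(t/n^2)/t}$. For independent items it is $O(\sqrt{n\log n/t})$.

## 1 Introduction

FPPE describes an advertising platform that enforces budgets by scaling down bids in first-price auctions (Conitzer et al., 2022). Its statistical theory treats the auctioned items as an i.i.d. sample (Liao and Kroer, 2023). In that model, Liao and Kroer (2024) construct bootstrap procedures for FPPE and for linear Fisher markets (LFM). They close by asking for bootstrap guarantees under nonstationary input. They also ask for a theory free of regularity conditions, and note that general constrained convex programs are an obstacle.

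Traffic can be nonstationary in two ways. It can follow a schedule, such as the time of day. It can also react to its own history, as when value models are retrained or campaigns are revised after a good morning. We show that the second kind is much more costly. Later items move the equilibrium, and the equilibrium decides which earlier auctions each buyer wins. The process can therefore steer toward multipliers at which the earlier noise is unusually large.

We allow both kinds. The target throughout is the equilibrium $\beta^*$ of the average conditional distribution of the items (Definition 1). There are three contributions.

**We find what survives of the usual bootstrap guarantee.** Suppose the average supply converges smoothly to a nonrandom market without degenerate buyers. Then a percentile interval of nominal miscoverage $\alpha$, for a linear functional with positive asymptotic variance, has limiting miscoverage at most $2\alpha$. We give the exact worst case. If the limit is random, coverage can be arbitrarily close to zero for large $n$, even in smooth markets.

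**We find the exact correction for arbitrary nonstationarity.** For fixed $n$, running the multinomial bootstrap at miscoverage $t^{-\kappa}$ protects against every process if $\kappa>(n-1)/2$, after an enlargement of order $o(\sqrt{\log t/t})$. It fails if $\kappa<(n-1)/2$. Ties and degenerate buyers are allowed, and no Hessian is needed. The result extends to strongly convex programs with Lipschitz losses under any compact convex constraint. The worst process is a feedback communication scheme.

**We determine the minimax rate in large markets.** For equal budgets and multipliers bounded below, the rate is an explicit integral of the budget share bid in closely contested auctions. The auction log determines this integral up to a constant. With budgets of order $1/n$, accuracy for most buyers needs only $t\gg n$. Accuracy for every buyer needs $t\gg n^2$.

| Setting | Guarantee | Limit of the guarantee |
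|---|---|---|
| Fixed $n$, stable smooth supply | miscoverage $\le2\alpha$ (Thm 1) | exact bound attained (Thm 1) |
| Fixed $n$, any process | $\kappa>(n-1)/2$ suffices (Thm 3) | fixed $\alpha$ fails (Thm 2); smaller $\kappa$ fails (Thm 4) |
| Any $n$, any process, large budgets | finite-sample band (Thm 5) | optimal rate (Thm 6) |

*Table 1: Results for nonstationary FPPE.*

**Notations.** For a distribution $Q$ we write $Qg=\int g\,dQ$. The empirical distribution of the items $\theta^1,\dots,\theta^t$ is $P_t$. The multinomial bootstrap draws $t$ items from $P_t$ with replacement. Their empirical distribution is $P_t^b$, and $\mathbb P^b$ is probability given the data. We set
$$a_t=\sqrt{(\log t)/t}.$$
The Euclidean norm is $|\cdot|$. The positive constants $c,C$ may change from line to line.

Related work is discussed in App A.

## 2 Review of FPPE and the Nonstationary Model

### 2.1 First-Price Pacing Equilibrium

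We identify an item with its vector of values $\theta=(v_1,\dots,v_n)\in[0,1]^n$. A supply is a distribution $Q$ on items. Buyer $i$ has budget $b_i>0$ per item, and total budget $B_i=tb_i$. The FPPE multipliers solve the dual Eisenberg–Gale program
$$\beta(Q)=\operatorname*{argmin}_{\beta\in(0,1]^n}H_Q(\beta),\qquad H_Q(\beta)=Qf(\cdot,\beta)-\sum_ib_i\log\beta_i,\qquad f(\theta,\beta)=\max_i\beta_iv_i .$$

The optimality conditions are the equilibrium conditions (Conitzer et al., 2022; Gao and Kroer, 2023). Namely, $\beta=\beta(Q)$ if and only if each item can be divided among its highest bidders, at price $f(\theta,\beta)$, so that:

- each buyer $i$ spends at most $b_i$;
- each *paced* buyer, meaning one with $\beta_i<1$, spends exactly $b_i$.

In particular $\beta_i\ge\min(b_i,1)$. A buyer is *degenerate* if $\beta_i=1$ and she spends exactly $b_i$. When all buyers are paced, the FPPE is an LFM equilibrium. This is so in all our market counterexamples, which therefore apply to LFM too.

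### 2.2 Nonstationary Arrivals

**Definition 1.** A *process* is any sequence of random items $\theta^1,\dots,\theta^t$. Let $s_\tau$ be the conditional distribution of $\theta^\tau$ given the earlier items. The *predictable supply* is $\bar s=\frac1t\sum_\tau s_\tau$. The target, observed and bootstrap multipliers are
$$\beta^*=\beta(\bar s),\qquad \beta^\gamma=\beta(P_t),\qquad \beta^b=\beta(P^b_t).$$

For i.i.d. items, $\beta^*$ is the limit FPPE. For independent items, it is the equilibrium of the time-averaged supply. In general it is random. Some conditioning is unavoidable: if a coin tossed at time zero selects the market, one path says nothing about the other outcome.

### 2.3 General Convex Programs

**Definition 2.** A *strongly convex program* is
$$x(Q)=\operatorname*{argmin}_{x\in X}\ Qf(\cdot,x)+\psi(x).$$
Here $X\subset\mathbb R^d$ is compact and convex, and $\psi$ is continuous and $\mu$-strongly convex on $X$. Each $f(\theta,\cdot)$ is convex and $1$-Lipschitz on $\mathbb R^d$. The data lie in a standard Borel space, $f$ is measurable, and $f(\cdot,0)$ is bounded. We define $x^*,x^\gamma,x^b$ as in Definition 1.

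The *effective dimension* is $k=d-1$ if $0\notin X$ and every $f(\theta,\cdot)$ is positively homogeneous. Otherwise it is $k=d$.

FPPE is such a program, with $X=\prod_i[\min(b_i,1),1]$ and $k=n-1$. The problem we study is the following.

> *Given one observed market, which confidence statements about $\beta^*$ remain true for every process?*

## 3 Bootstrapping under a Stable Supply

In this section $n$ and the budgets are fixed, and there is one process for each $t$.

**Assumption 1 (STAB).** There is a nonrandom supply $s$, with equilibrium $\beta^\infty$ and no degenerate buyers, such that $\bar s\to s$ weakly in probability. On a fixed neighborhood of $\beta^\infty$, the function $H_s$ is twice continuously differentiable, so is $H_{\bar s}$ with probability tending to one, and $\nabla^2H_{\bar s}\to\nabla^2H_s$ uniformly in probability.

No rate of convergence or mixing condition is imposed.

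Let $I$ be the set of paced buyers under $s$, and let $\mathcal H=\nabla^2H_s(\beta^\infty)$. Let $D(\theta,\beta)$ be a measurable subgradient of $f(\theta,\cdot)$. For $w\in\mathbb R^n$ put
$$\chi_w=w_I^{\mathsf T}\mathcal H_{II}^{-1}D_I(\cdot,\beta^\infty).$$

**Theorem 1.** Assume STAB and $\operatorname{Var}_s(\chi_w)>0$. Let $\mathcal I_t$ be the interval between the $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles of $w^{\mathsf T}\beta^b$. Let $z$ be the $1-\alpha/2$ standard normal quantile, and let $\mathbb W$ be Brownian motion. Then
$$\limsup_{t\to\infty}\mathbb P(w^{\mathsf T}\beta^*\notin \mathcal I_t)\le\mathbb P\Big(\max_{[0,1]}|\mathbb W|\ge z\Big)\le2\alpha .$$
The first bound cannot be improved, even for $n=1$. Proof in App C.1.

Under STAB, a nominal 97.5% interval is therefore an asymptotically valid 95% interval. It is about 14% wider than the i.i.d. one.

## 4 Bootstrapping under Arbitrary Nonstationarity

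We first show that the bootstrap fails at a fixed level. We then find the level at which it succeeds, and finally let the number of buyers grow.

### 4.1 Failure of the Multinomial Bootstrap

**Theorem 2.** For all $\alpha,\delta\in(0,1)$ there are $n$, budgets and a sequence of processes such that the percentile interval for $\beta_1^*$, at nominal miscoverage $\alpha$, has limiting coverage at most $\delta$. Each process has one regime change: the items are independent up to a fixed time, and the later items are determined by the earlier ones. On every path, all buyers are paced and $H_{\bar s}$ is smooth on a ball of fixed radius around $\beta^*$. Proof in App C.6.

In the example, buyer 1 competes with each rival on a separate segment of traffic. The regime change arranges that she wins exactly the segments whose volume happened to be high. The $n-1$ errors then add up instead of cancelling.

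### 4.2 The Sharp Correction

**Theorem 3.** Fix a strongly convex program of effective dimension $k$. For all $\kappa>k/2$ and $\eta>0$, uniformly over all processes,
$$\mathbb P\Big(\ \mathbb P^b\big(|x^b-x^*|\le\eta a_t\big)>t^{-\kappa}\Big)\to1 .$$
On this event, every set $\mathcal C$ with $\mathbb P^b(x^b\in\mathcal C)\ge1-t^{-\kappa}$ satisfies $\operatorname{dist}(x^*,\mathcal C)\le\eta a_t$. For FPPE, this holds whenever $\kappa>(n-1)/2$. Proof in App C.2.

The region $\mathcal C$ may have any shape and may depend on the data. A ball of radius $O(a_t)$ around $x^\gamma$ always qualifies, by (6) below and Hoeffding's inequality. The enlargement is negligible on this scale because $\eta$ is arbitrary.

The proof shows that a process can choose among about $t^{k/2}$ distinguishable solutions. It can exploit this choice in full.

**Theorem 4.** Let $n\ge2$ and $\kappa<(n-1)/2$, and put $T(\beta)=\log\beta_1-\sum_{j\ge2}\log\beta_j$. There are budgets, $\eta>0$ and a sequence of processes such that, with probability tending to one,
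$$\mathbb P^b\big(T(\beta^b)\ge T(\beta^*)-\eta a_t\big)\le t^{-\kappa}.$$
For every $d\ge1$ and $\kappa<d/2$, the same holds for some strongly convex program in $\mathbb R^d$ and some linear $T$. Proof in App C.3.

Thus neither exponent can be lowered, even for a percentile bound on one fixed functional. In the example the bootstrap is approximately normal, and the observed error is about $\sqrt{(n-1)\log t}$ bootstrap standard errors.

### 4.3 Confidence Bands for Large Markets

We now allow any $n$. In this subsection all constants are absolute.

For log-multipliers $y$, let $c_{i,r}(\theta,y)$ equal the bid $e^{y_i}v_i$ if this bid is within a factor $e^{\pm r}$ of the best rival bid, and zero otherwise. The predictable and observed *margin profiles* are
$$\omega^*(r)=1\wedge\max_i\frac{\bar s\,c_{i,r}(\cdot,\log\beta^*)}{b_i},\qquad \omega^\gamma(r)=1\wedge\max_i\frac{P_t\,c_{i,r}(\cdot,\log\beta^\gamma)}{b_i}.$$
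For nondecreasing $\omega:(0,\infty)\to[0,1]$ and $x\ge e$, define
$$R_\omega(x)=\frac1{\sqrt x}\Big(1+\int_0^{\sqrt{\log x}}\sqrt{\omega(e^{-u^2})}\,du\Big).$$
This lies between $x^{-1/2}$ and $2\sqrt{(\log x)/x}$. Let $B=\min_iB_i$.

**Theorem 5.** Consider any process with $\min_i\beta_i^*\ge e^{-\Lambda}$ almost surely. One may always take $\Lambda=\max(0,\max_i\log(1/b_i))$. Put
$$\nu=n\log(e+\Lambda)+\log(1/\alpha),\qquad \Delta_i=\log(\beta_i^\gamma/\beta_i^*).$$
With probability at least $1-\alpha$, both of the following hold.

1. For every $M\ge C\nu$ and each sign, the buyers with $\pm\Delta_i>CR_{\omega^*}(M/\nu)$ have total budget less than $M$.
2. If $B\ge C\nu$, then $R_{\omega^\gamma}(B/\nu)$ and $R_{\omega^*}(B/\nu)$ agree up to a constant factor, and
$$\max_i|\Delta_i|\le C\,R_{\omega^\gamma}(B/\nu).$$

If $\bar s$ is nonrandom and $B\ge C\log(2n/\alpha)$, then $\max_i|\Delta_i|\le C\sqrt{\log(2n/\alpha)/B}$ with probability at least $1-\alpha$. Proof in App C.4.

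Part 2 is a simultaneous confidence band whose width is computed from the observed bids. No estimator has a better rate.

**Theorem 6.** Let $n\ge2$, let all budgets equal $b\le e^{-11}/n$, and let $B=tb\ge Cn$. Let $\omega$ be nondecreasing with $\omega(r)=1$ for $r\ge1$. For every estimator $\hat\beta_1$, possibly randomized, there is a process such that $\min_i\beta_i^*\ge e^{-10}$ and $\omega^*\le\omega$ almost surely, and
$$\mathbb P\big(|\log(\hat\beta_1/\beta_1^*)|\ge c\,R_\omega(B/n)\big)\ge1/64 .$$
If $2C\le B<Cn$, the same holds with error $c$ in place of $cR_\omega(B/n)$. Proof in App C.5.

Theorems 5 and 6 identify $R_\omega(B/n)$ as the minimax rate on this class, at a fixed confidence level above $63/64$. Take $b=e^{-11}/n$, so that $B/n\asymp t/n^2$.

- With no margin restriction, the rate is $n\sqrt{\log(t/n^2)/t}$. Under independence, however nonstationary, the error is $O(\sqrt{n\log n/t})$.
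- For fixed $n$, the rate is $t^{-1/2}$ if and only if $\int_0^\infty\sqrt{\omega(e^{-u^2})}\,du<\infty$. This is Fernique's (1964) integral. It is finite when $\omega(r)=O(r)$, but the rate is then still $n/\sqrt t$.
- The loss is confined to few buyers. By part 1 of Theorem 5, all but a vanishing fraction of buyers are estimated consistently once $t/n\to\infty$.

## 5 Future Directions

The level in Theorem 3 is too small for direct Monte Carlo unless $n$ is small. The proof uses an exponential reweighting of the items, which suggests importance sampling. The constants in Theorem 5 are not optimized, and we report no experiments. Our results concern the predictable target, so inference on the stationary equilibrium of a dependent process is a separate problem. Finally, Theorem 1 excludes degenerate buyers, and it would be useful to know its analogue when they are present.

## A Related Work

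**Inference in equilibrium models.** Liao et al. (2023) and Liao and Kroer (2023, 2024) develop limit theory and bootstrap procedures for LFM and FPPE with i.i.d. items. The linear expansion behind Theorem 1 is a martingale version of theirs. Liao et al. (2022) analyze online allocation under nonstationary input, but do not construct confidence regions.

**M-estimation and the bootstrap.** Brunel (2025) gives i.i.d. asymptotics for nonsmooth convex losses under convex constraints. Liu (1988) studies the bootstrap for independent, non-identically distributed data. Takatsu and Kuchibhotla (2025) obtain honest confidence sets for stochastic optimization by sample splitting. They allow dependence, but assume that all marginals share one minimizer. Leiner et al. (2026) treat functionals of M-estimands with adaptively collected data by reweighting. In our model the target itself can move in response to the noise.

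**Average conditional distributions.** Howard et al. (2021) use this target for means. Mineiro and Howard (2023), the closest statistical work, use it for distribution functions and obtain bands that adapt to smoothness. Uniform martingale laws are studied by Rakhlin et al. (2015), Ben-Eliezer and Yogev (2020) and Alon et al. (2021). Binary search defeats uniform convergence for thresholds, and hence for buyers' spending functions. Theorems 3 and 5 show that the equilibrium remains estimable, and identify the cost. Dimension and logarithmic penalties for adaptivity also arise in linear regression (Khamaru et al., 2021; Lattimore, 2023).

**Borrowed techniques.** Lemma 1 uses an information projection (Csiszár, 1975). Lemma 2 adapts the feedback scheme of Horstein (1963), in the discrete form of Burnashev and Zigangirov (1974). The rounds in App C.5 follow the block construction of Ben-David et al. (2009).

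## B Review of Martingale Inequalities

Let $g$ be a nonrandom function with $|g|\le M$. For any process, the Azuma–Hoeffding inequality gives
$$\mathbb P\big(|(P_t-\bar s)g|>u\big)\le2e^{-tu^2/(2M^2)}.\tag{1}$$

We also use a form of Freedman's (1975) inequality. For fixed $0<\lambda\le1/M$ and $K>0$, outside an event of probability $2e^{-K}$,
$$t|(P_t-\bar s)g|\le\lambda M\,t\,\bar s|g|+K/\lambda.\tag{2}$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$. So $\exp\sum_\tau[\pm\lambda(g(\theta^\tau)-s_\tau g)-\lambda^2Ms_\tau|g|]$ is a supermartingale, and Markov's inequality applies.

For $g\ge0$ and $\lambda=1/(2M)$, (2) gives
$$tP_tg\le2t\bar sg+4MK,\qquad t\bar sg\le2tP_tg+4MK.\tag{3}$$

Given the data, the bootstrap sample is a process with predictable supply $P_t$, so (1)–(3) apply to it. Bernstein's inequality gives
$$\mathbb P^b\big((P_t^b-P_t)g\le-u\big)\le\exp\Big(-\frac{tu^2}{2P_tg^2+4Mu/3}\Big).\tag{4}$$

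Finally, we use the martingale invariance principle (Hall and Heyde, 1980, Ch. 4). Suppose the increments of a martingale array are uniformly $o(1)$, and its total conditional variance tends to $\sigma^2$ in probability. Then its maximal absolute value converges in law to $\sigma\max_{[0,1]}|\mathbb W|$.

## C Proofs

### C.1 Proof of Theorem 1

Write $D^\infty=D(\cdot,\beta^\infty)$ and $\sigma^2=\operatorname{Var}_s(\chi_w)$.

*Step 1. Oscillation of subgradients.* For a cube $U$ with center $x_U$ and side $r$, put
$$o_U(\theta)=\frac1r\sum_i\big[f(\theta,x_U+2nre_i)+f(\theta,x_U-2nre_i)-2f(\theta,x_U)\big]\in[0,C].$$
Subtract from $f(\theta,\cdot)$ its tangent plane at $x_U$. The result is nonnegative, and by convexity it is at most $r\,o_U(\theta)$ on the $\ell_1$-ball of radius $2nr$ around $x_U$. This ball contains the $r$-neighborhood of $U$. Hence every subgradient at a point of $U$ is within $o_U(\theta)$ of $D(\theta,x_U)$.

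The same argument applies to $Qf$, with bound $Qo_U$. By STAB, with probability tending to one, $\bar so_U\le Cr$ for all small cubes near $\beta^\infty$.

*Step 2. Equicontinuity.* Fix a small $\rho$. Let $U_0$ be the cube of side $\rho$ centered at $\beta^\infty$. Consider its dyadic subcubes of sides $r_j=\rho2^{-j}$, for $j\le\lceil\log_2t\rceil$. We use only the bound
$$\bar so_U\le C(r_j+a_t^2)\quad\text{for all these cubes.}\tag{5}$$

Apply (2) to the coordinates of $D(\cdot,x_U)-D(\cdot,x_{U'})$, where $U$ has side $r_j$ and $U'$ is its parent. Take $K_j=(n+1)j+\log(1/\rho)$ and $\lambda_j=c\wedge\sqrt{K_j/(tr_j+\log t)}$. The total failure probability is at most $C\rho$. Along any chain of cubes, the bounds sum to at most
$$C\sqrt{t\rho\log(1/\rho)}+O(\log^2t).$$

By (3) with $K=C\log t$, the bound (5) also holds for $P_t$, with probability tending to one. By Step 1, passing from the center of a finest cube to any of its points changes subgradients of $P_tf$ and $\bar sf$ by $O(a_t^2)$.

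Therefore, for all $\beta\in U_0$, $G\in\partial P_tf(\beta)$ and $G'\in\partial\bar sf(\beta)$,
$$\sqrt t\,\big|G-G'-(P_t-\bar s)D^\infty\big|\le C\sqrt{\rho\log(1/\rho)}+o(1).$$
Since $P_t$ satisfies (5), the same holds with $(P_t^b,P_t)$ in place of $(P_t,\bar s)$.

*Step 3. Expansion.* By STAB, (1) and the Lipschitz property, the objectives for $\bar s$, $P_t$ and $P_t^b$ converge to $H_s$ locally uniformly in probability. So $\beta^*,\beta^\gamma,\beta^b\to\beta^\infty$ in probability.

For $i\notin I$, nondegeneracy gives $\partial_iH_s(\beta^\infty)<0$. Subgradients of convergent convex functions converge. Hence all three solutions have $i$-th coordinate $1$ with probability tending to one.

In the coordinates $I$, combine the first-order conditions with Step 2 and the convergence of the Hessians, and let $\rho\downarrow0$. This gives
$$\sqrt t\,w^{\mathsf T}(\beta^\gamma-\beta^*)=-\sqrt t(P_t-\bar s)\chi_w+o_p(1),$$
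$$\sqrt t\,w^{\mathsf T}(\beta^b-\beta^\gamma)=-\sqrt t(P_t^b-P_t)\chi_w+o_p(1).$$

*Step 4. Coverage.* Since $H_s$ is differentiable at $\beta^\infty$, ties at a positive price have $s$-measure zero. So $\chi_w$ is bounded and $s$-almost everywhere continuous. Its variances under $\bar s$ and $P_t$ therefore tend to $\sigma^2$. By the central limit theorem, the endpoints of $\mathcal I_t$ are
$$w^{\mathsf T}\beta^\gamma\pm(z\sigma+o_p(1))/\sqrt t .$$

The martingale ending at $\sqrt t(P_t-\bar s)\chi_w$ has total conditional variance at most $\operatorname{Var}_{\bar s}(\chi_w)=\sigma^2+o_p(1)$. Stop it before this variance exceeds $\sigma^2+\epsilon$. Then append independent steps $\pm t^{-1/2}$ until the variance reaches $\sigma^2+\epsilon$. With probability tending to one, the original endpoint is a value of the new martingale. The invariance principle and $\epsilon\downarrow0$ give the first bound. The reflection principle gives the second.

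*Step 5. Sharpness.* Take $n=1$ and $b_1=1/4$. Draw values uniformly from $\{1/2,1\}$ until
$$\Big|\sum_\tau(v^\tau-3/4)\Big|\ge(z+\epsilon)\sqrt t/4,$$
and alternate the two values deterministically afterwards. STAB holds. If the threshold is reached, the interval misses, up to an event of vanishing probability. The probability of reaching it tends to $\mathbb P(\max|\mathbb W|\ge z+\epsilon)$. ∎

### C.2 Proof of Theorem 3

We begin with a stability bound. Let $Q$ have finite support, and let $Q'$ be supported within it. By the subdifferential sum rule, there are $D(\theta)\in\partial f(\theta,x(Q))$ such that $-QD$ is a subgradient at $x(Q)$ of $\psi$ restricted to $X$. Then $(Q'-Q)D$ is a subgradient of the $Q'$-objective at $x(Q)$. Strong convexity gives
$$|x(Q')-x(Q)|\le|(Q'-Q)D|/\mu.\tag{6}$$

**Lemma 1.** Fix $J$ and $\kappa,\zeta>0$, and let $g$ be a nonrandom function with values in $[-1,1]^J$. Outside an event of probability $O(t^{-\kappa}\log^Jt)$, there is $\lambda$ with $\|\lambda\|_1=O(a_t)$ such that $Q\propto e^{\lambda\cdot g}P_t$ satisfies
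$$\|Qg-\bar sg\|_\infty\le\zeta a_t,\qquad \mathrm{KL}(Q\|P_t)\le(\kappa+o(1))a_t^2 .$$
All bounds are uniform in $g$ and in the process.

*Proof.* Let $\mathcal B$ be the $\ell_1$-ball of radius $(\kappa+1)a_t/\zeta$. Take a net of $\mathcal B$ with mesh $a_t/\log t$ and $O(\log^Jt)$ points.

For each $\lambda$ in the net, the product $\prod_\tau e^{-\lambda\cdot g(\theta^\tau)}/s_\tau e^{-\lambda\cdot g}$ has mean one. Markov's inequality and concavity of the logarithm give, outside probability $t^{-\kappa}$,
$$-\lambda\cdot P_tg\le\log\bar se^{-\lambda\cdot g}+\kappa a_t^2=-\lambda\cdot\bar sg+\tfrac12\operatorname{Var}_{\bar s}(\lambda\cdot g)+\kappa a_t^2+O(a_t^3).$$

By (1), outside probability $O(t^{-\kappa})$, the first and second moments of $g$ under $P_t$ and $\bar s$ differ by $O(a_t)$. We may therefore replace $\operatorname{Var}_{\bar s}$ by $\operatorname{Var}_{P_t}$, and pass from the net to all of $\mathcal B$, at cost $o(a_t^2)$. With $\bar g=g-\bar sg$, we obtain on $\mathcal B$
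$$-\log P_te^{\lambda\cdot\bar g}=-\lambda\cdot P_t\bar g-\tfrac12\operatorname{Var}_{P_t}(\lambda\cdot g)+O(a_t^3)\le(\kappa+o(1))a_t^2 .$$

The concave function $\Psi(\lambda)=-\log P_te^{\lambda\cdot\bar g}-\zeta a_t\|\lambda\|_1$ vanishes at $0$ and is negative on $\partial\mathcal B$. So it has an interior maximizer $\lambda$. Optimality gives $\|Q\bar g\|_\infty\le\zeta a_t$ and $\lambda\cdot Q\bar g=-\zeta a_t\|\lambda\|_1$. Hence $\mathrm{KL}(Q\|P_t)=\Psi(\lambda)\le(\kappa+o(1))a_t^2$. ∎

Now fix $\kappa'\in(k/2,\kappa)$ and put $\delta=\eta a_t/2$. For unit vectors $u$ define
$$g_{x,u}=\big[f(\cdot,x+\delta u)-f(\cdot,x)\big]/\delta .$$
Let $\zeta>0$ be a constant, chosen in Step 3.

*Step 1. Counting solutions.* Let $u_1,\dots,u_J$ be a $\zeta/2$-net of the unit sphere. We claim there is a bounded nonrandom set $\mathcal N$ of $O(\delta^{-k})$ points with the following property. Each $x\in X$ has an $x'\in\mathcal N$ with
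$$\sup_u\|g_{x,u}-g_{x',u}\|_\infty\le\zeta/2.$$

If $k=d$, take a $\zeta\delta/4$-net of $X$. In the homogeneous case, write $x=\rho x_0$ with $|x_0|=1$, and put $\delta'=\delta/\rho$. Then
$$g_{x,u}=[f(\cdot,x_0+\delta'u)-f(\cdot,x_0)]/\delta'.$$
This is $2$-Lipschitz in $\log\delta'$ and $(2/\delta')$-Lipschitz in $x_0$. Since $\rho$ is bounded away from $0$ and $\infty$, it suffices to know $\rho$ to accuracy $c\zeta$ and $x_0$ to accuracy $c\zeta\delta$. This takes $O(\delta^{-(d-1)})$ points.

*Step 2. Discretization error.* With probability tending to one,
$$|(P_t-\bar s)(g_{x,u}-g_{x',u'})|\le C_0\zeta a_t\quad\text{whenever }\|g_{x,u}-g_{x',u'}\|_\infty\le\zeta,$$
for $x,x'$ in a fixed bounded set. Here $C_0$ depends only on $d$. To see this, round all parameters to a grid of mesh $t^{-2}$. This changes the functions by $O(1/t)$ and leaves $O(t^{8d})$ pairs. Apply (1) with $M=2\zeta$ and take a union bound.

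*Step 3. A reweighting that recovers the target.* Apply Lemma 1, with exponent $\kappa'$, to $(g_{x',u_j})_{j\le J}$ for every $x'\in\mathcal N$. The total failure probability is $O(t^{k/2-\kappa'}\log^Jt)\to0$. Let $Q$ be the reweighting for the point $x'$ assigned to $x^*$.

Given $u$, choose $u_j$ within $\zeta/2$ of it and put $h=g_{x^*,u}-g_{x',u_j}$, so that $\|h\|_\infty\le\zeta$. Pinsker's inequality gives $|(Q-P_t)h|\le\zeta\sqrt{2\kappa}\,a_t$. With Step 2,
$$\sup_u|(Q-\bar s)g_{x^*,u}|\le(1+\sqrt{2\kappa}+C_0)\zeta a_t<\mu\delta/2,$$
provided $\zeta$ is small enough.

At any $x\in X$ with $|x-x^*|=\delta$, the $\bar s$-objective exceeds its value at $x^*$ by at least $\mu\delta^2/2$. So the $Q$-objective is also strictly larger at $x$ than at $x^*$. By convexity, $|x(Q)-x^*|\le\delta$.

*Step 4. Change of measure.* Draw the bootstrap sample from $Q$ instead of $P_t$. By (6) and Chebyshev's inequality, $|x^b-x(Q)|\le\delta$ with probability $1-O(1/\log t)$.

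The log-likelihood ratio of this sample has mean $t\,\mathrm{KL}(Q\|P_t)\le(\kappa'+o(1))\log t$ and variance $O(ta_t^2)=O(\log t)$. So it is at most $(\kappa'+o(1))\log t$ with probability tending to one. It follows that
$$\mathbb P^b(|x^b-x^*|\le2\delta)\ge t^{-\kappa'-o(1)}>t^{-\kappa}.\qquad∎$$

### C.3 Proof of Theorem 4

**Lemma 2.** Fix $p,\epsilon\in(0,1)$. Let $X_1,\dots,X_m$ be i.i.d. Bernoulli$(p)$, and put $V=p(1-p)m$. Let $m,N\to\infty$ with $\log N=O(\log m)$. There are thresholds $q_\tau\in\{0,\dots,N\}$, each determined by $X_1,\dots,X_{\tau-1}$, with the following property. Put $\sigma_\tau(l)=1$ for $l\le q_\tau$, and $\sigma_\tau(l)=-1$ otherwise. Then, with probability tending to one,
$$\max_{1\le l\le N}S_l\ge(1-\epsilon)\sqrt{2V\log N},\qquad S_l=\sum_\tau(X_\tau-p)\sigma_\tau(l).$$

*Proof.* Put $a=(1-\epsilon/2)\sqrt{2(\log N)/V}$, which tends to zero. Define the positive martingales
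$$L_l(\tau)=\prod_{\tau'\le\tau}\big(1+a\sigma_{\tau'}(l)(X_{\tau'}-p)\big).$$
Choose $q_\tau$ as a weighted median, so that
$$\Big|\sum_l\sigma_\tau(l)L_l(\tau-1)\Big|\le\max_lL_l(\tau-1).$$

For fixed $r>1$, expanding each factor gives
$$\mathbb EL_l(m)^r\le N^{r(r-1)(1-\epsilon/2)^2+o(1)}.$$
Choose $r>1$ with $r(1-\epsilon/2)^2<1$, so that the exponent is below $r-1$. Doob's inequality and a union bound give $c>0$ such that $\max_{l,\tau}L_l(\tau)\le N^{1-c}$ with probability tending to one.

Stop the martingale $N^{-1}\sum_lL_l(\tau)$ when this bound fails. By the choice of $q_\tau$, its variance is at most $a^2VN^{-2c}\to0$. Hence $N^{-1}\sum_lL_l(m)\to1$ in probability.

Under the probability measure with density $L_l(m)$, each increment of $S_l$ has conditional mean $ap(1-p)$. So $S_l$ has mean $aV$ and variance at most $m$. Since $aV/\sqrt m\to\infty$, Chebyshev's inequality gives
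$$\mathbb E\Big[N^{-1}\sum_lL_l(m)\,\mathbf 1\{S_l<(1-\epsilon)\sqrt{2V\log N}\}\Big]\to0.$$
The full average tends to one. So, with probability tending to one, some $l$ has indicator zero. ∎

*Step 1. The market.* Fix small $\epsilon,p>0$, and set every budget to $p$. Put
$$m=\Big\lfloor\frac t{2(n-1)}\Big\rfloor,\qquad h=t^{-1/2+\epsilon},\qquad N=\lfloor t^{1/2-2\epsilon}\rfloor.$$

For each $j\ge2$, run Lemma 2 on its own $m$ periods. If $X_\tau=1$, the item is a *probe* with $v_1=1$, $v_j=e^{-q_\tau h}$ and all other values zero. If $X_\tau=0$, all values are zero. Let $l_j$ maximize $S_l$, and define
$$y_1=-1,\qquad y_j=-1+(l_j-\tfrac12)h .$$
At log-multipliers $y$, buyer 1 wins a probe exactly when $\sigma_\tau(l_j)=1$. The two log-bids differ by at least $h/2$.

Next give each buyer $i$ a block of $\lfloor t/(2n)\rfloor$ identical items valued only by her. Choose their value, as a function of the probing phase, so that the total predictable value she wins at $y$ is $tpe^{-y_i}$. The probes contribute at most $tp/2$, so the required item value lies in $[0,6np]\subset[0,1]$. Any remaining items have zero values. By the equilibrium conditions, $\log\beta^*=y$.

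*Step 2. Nearby equilibria.* Let $\chi_i(\theta)$ be the payment of buyer $i$ for $\theta$ at $y$, so that $\bar s\chi_i=p$. Put $\chi=\chi_1-\sum_{j\ge2}\chi_j$.

Let $Q$ be supported on these items, with $\max_i|Q\chi_i-p|\le Ca_t$. Since $a_t=o(h)$, the log-multipliers $y_i-\log(Q\chi_i/p)$ produce the same winners as $y$. They exhaust all budgets, so they are the equilibrium of $Q$. Hence
$$p\,[T(\beta(Q))-T(\beta^*)]=-(Q-\bar s)\chi+O(a_t^2).\tag{7}$$

Only the probes contribute to $P_t-\bar s$. Azuma's inequality and a union bound over the values of the $l_j$ show that $P_t$ satisfies the condition on $Q$ with probability tending to one. By (1), so does $P_t^b$, outside bootstrap probability $t^{-n}$.

*Step 3. The bootstrap tail.* On a probe, $\chi=e^{-1}\sigma_\tau(l_j)+O(t^{-\epsilon})$. For each fixed value of $l_j$ the error term is predictable, so the same union bound makes its contribution $o_p(a_t)$. By Lemma 2, with probability tending to one,
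$$(P_t-\bar s)\chi\ge(1-2\epsilon)ua_t,\qquad u^2=e^{-2}(n-1)p(1-p)(\tfrac12-2\epsilon).$$
Also $P_t\chi^2\le e^{-2}p/2+(6np)^2+o_p(1)$.

Take $\eta=\epsilon u/(2p)$. When (7) applies, the event in the theorem forces $(P_t^b-P_t)\chi\le-(1-3\epsilon)ua_t$. By (4), its bootstrap probability is at most $t^{-n}+t^{-\kappa_0+o_p(1)}$, where
$$\kappa_0=\frac{(1-3\epsilon)^2(n-1)(1-p)(\frac12-2\epsilon)}{1+72e^2n^2p}.$$
As $\epsilon,p\downarrow0$, this tends to $(n-1)/2$.

*Step 4. General programs.* Take $X=[-1,1]^d$ and $\psi(x)=|x|^2/2$. For each coordinate $j$, run Lemma 2 on $\lfloor t/(2d)\rfloor$ periods with losses $X_\tau|x_j-q_\tau h|$. In the remaining periods use one linear loss, chosen so that $x_j^*=(l_j-\frac12)h$ for all $j$. Its coefficients are at most $3p$ in absolute value for large $t$.

Put $T(x)=-\sum_jx_j$ and $\chi=-\sum_j\partial_jf(\cdot,x^*)$. As long as no threshold is crossed, $T(x(Q))-T(x^*)=-(Q-\bar s)\chi$. We have $\chi=\sigma_\tau(l_j)$ on probes, and $|\chi|\le3dp$ elsewhere.

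Step 3 now applies with $u^2=dp(1-p)(\frac12-2\epsilon)$, $\eta=\epsilon u/2$ and $P_t\chi^2\le p/2+(3dp)^2+o_p(1)$. The resulting exponent tends to $d/2$. ∎

### C.4 Proof of Theorem 5

Write $y^*=\log\beta^*$, $y^\gamma=\log\beta^\gamma$ and $B(A)=\sum_{i\in A}B_i$. Write $N(g)=tP_tg$ and $\bar N(g)=t\bar sg$.

The integrand in $R_\omega$ is nonincreasing and at most one. This has two consequences. First, $R_\omega$ is nonincreasing on $[e,\infty)$. Second, by Cauchy condensation, for fixed $c_1,c_2,c_3>0$,
$$\sqrt x\,R_\omega(x)\asymp1+\sum_{\ell\ge0:\ 2^\ell\le c_1\log x}2^{\ell/2}\sqrt{\omega(c_2e^{-c_32^\ell})}.\tag{8}$$

Put $r_\ell=e^{-2^\ell}$ and $\Gamma_\ell=r_\ell\mathbb Z^n\cap[-\Lambda-1,1]^n$. For a nonempty set $A$ of buyers, let
$$p_A(y)=\max_{i\in A}e^{y_i}v_i,\qquad \phi_{A,y}=p_A(y)\,\mathbf 1\{p_A(y)\ge p_{A^c}(y)\},$$
with $p_\emptyset=0$. On the grids, these functions of the item lie in $[0,e]$.

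*Step 1. The good event.* Let $K_\ell=C2^\ell\nu$. Apply (2), with bound $e$ and $K=K_\ell$, to $\phi_{A,y}$ and $\phi_{A,y}-\phi_{A,y'}$. Do this for all $A$, all $y\in\Gamma_\ell$ and $y'\in\Gamma_{\ell+1}$, and all
$$\lambda=e^{-1}\wedge\sqrt{K_\ell/(wB(A))},\qquad w\in\{1,e^{-1},\dots,e^{-2^\ell}\}.$$
Also apply (3) to $c_{i,5r_\ell}(\cdot,y)$, for all $i$ and $y\in\Gamma_\ell$.

The logarithm of the number of cases at level $\ell$ is $O(n2^\ell\log(e+\Lambda))$. So all these inequalities hold together with probability at least $1-\alpha$. We work on this event.

Let $g$ be one of the level-$\ell$ functions to which (2) was applied. Rounding $w$ up to a power of $e$ shows that, for any $w\in[r_\ell,1]$ and $S\ge B(A)$,
$$\bar N(|g|)\le CwS\quad\Longrightarrow\quad|N(g)-\bar N(g)|\le C\Big(\sqrt{\tfrac{2^\ell\nu w}{B(A)}}+\tfrac{2^\ell\nu}{B(A)}\Big)S.\tag{9}$$

*Step 2. Chaining.* Let $x=B(A)/\nu\ge e$. Let $L=L(A)$ be the first level with $r_L\le x^{-2}$, so that $2^L\le4\log x$. Let $y\in\Gamma_L$ satisfy $\|y-y^*\|_\infty\le r_L$, and put $\phi=\phi_{A,y}$. We claim
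$$|N(\phi)-\bar N(\phi)|\le CR_{\omega^*}(x)\,S,\qquad S=\bar N(\phi)+B(A).\tag{10}$$

Choose $y^\ell\in\Gamma_\ell$ within $r_\ell$ of $y^*$, with $y^L=y$, and put $\phi_\ell=\phi_{A,y^\ell}$. If $p_A(y^*)$ and $p_{A^c}(y^*)$ are not within a factor $e^{\pm2r_\ell}$, the indicators in $\phi_\ell$ and $\phi$ agree. Otherwise the best bidder in $A$ is within this factor of her best rival. Therefore
$$|\phi_\ell-\phi|\le Cr_\ell\,\phi+e\sum_{i\in A}c_{i,2r_\ell}(\cdot,y^*).$$
Put $w_\ell=r_\ell\vee\omega^*(2r_\ell)$. If $\omega^*(2r_\ell)<1$, we get $\bar N(|\phi_\ell-\phi|)\le Cw_\ell S$.

Let $\ell_0$ be the first level $\ell\le L$ with $\omega^*(2r_\ell)<1$, or $\ell_0=L$ if there is none. Apply (9) to $\phi_{\ell_0}$ with $w=1$. Apply it to $\phi_\ell-\phi_{\ell+1}$ with $w=w_\ell$, for $\ell_0\le\ell<L$. Either $\ell_0=0$ or $w_{\ell_0-1}=1$. So the total is at most
$$CS\sum_{\ell\le L}\big(\sqrt{2^\ell w_\ell/x}+2^\ell/x\big).$$
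By (8), this proves (10).

*Step 3. Choosing a group of buyers.* Put $x_0=M/\nu$, $\xi=x_0^{-1/2}$ and $\epsilon=CR_{\omega^*}(x_0)$, with $C$ from (10). We may assume $\epsilon\le1/4$, since $x_0$ is large.

Let $d=\pm(y^\gamma-y^*)$. Let $u_0$ be the largest $u$ with $B(\{i:d_i\ge u\})\ge M$. If there is none, part 1 is trivial. Otherwise we must show $u_0\le C\epsilon$.

Define $A_j=\{i:d_i\ge u_j\}$ and $u_{j+1}=u_j-4(\nu/B(A_j))^2$. Stop at the first $j$ with $B(A_{j+1})\le(1+\xi)B(A_j)$. Such a $j$ exists because the total budget is finite. Before it the budgets grow geometrically, so
$$u_0-u_j\le4x_0^{-2}\sum_{i\ge0}(1+\xi)^{-2i}\le8\xi^3.$$

Write $A=A_j$, $A'=A_{j+1}$, $u=u_j$ and $r=(\nu/B(A))^2$. Then
$$d_i\ge u\ \text{ on }A,\qquad d_i<u-4r\ \text{ off }A',\qquad B(A')\le(1+\xi)B(A).$$
Both $r_{L(A)}$ and $r_{L(A')}$ are at most $r$. If $u\le0$ we are done, so assume $u>0$.

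*Step 4. The case $d=y^\gamma-y^*$.* The buyers in $A$ are paced in the predictable market. Round $y^*$ to $y\in\Gamma_{L(A)}$, upward on $A$ and downward elsewhere. Put $\phi=\phi_{A,y}$. On any item where a member of $A$ is a highest bidder at $y^*$, $\phi$ is at least the price. So $\bar N(\phi)\ge B(A)$, and (10) gives $N(\phi)\ge(1-2\epsilon)B(A)$.

If $\phi>0$ on an item, then $p_{A^c}(y^*)\le e^{2r}p_A(y^*)$. At $y^\gamma$, buyers outside $A'$ therefore bid at most $e^{u-2r}p_A(y^*)$, while some member of $A$ bids at least $e^up_A(y^*)$. So the observed market sells this item entirely to $A'$, at a price of at least $e^{u-r}\phi$. Budget feasibility gives
$$e^{u-r}(1-2\epsilon)B(A)\le B(A')\le(1+\xi)B(A).$$

*Step 5. The case $d=y^*-y^\gamma$.* The buyers in $A$ are paced in the observed market. Round $y^*$ to $y\in\Gamma_{L(A')}$, strictly downward on $A'$ and strictly upward elsewhere. Put $\phi=\phi_{A',y}$. If $\phi>0$, the predictable market sells the item entirely to $A'$, at a price of at least $\phi$. So $\bar N(\phi)\le B(A')$, and (10) gives $N(\phi)\le(1+2\epsilon)B(A')$.

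Suppose a member of $A$ is a highest bidder at $y^\gamma$, with price $\pi>0$. Then $p_{A'}(y)\ge e^{u-r}\pi$, while all bids at $y$ from outside $A'$ are at most $e^{u-3r}\pi$. So $\phi\ge e^{u-r}\pi$. The buyers in $A$ spend their whole budgets on such items. Hence
$$e^{u-r}B(A)\le N(\phi)\le(1+2\epsilon)(1+\xi)B(A).$$

In both cases $u_0\le C\epsilon$, which proves part 1.

*Step 6. The observed profile.* Take $M=B$ and $x=B/\nu$. A set of buyers with total budget below $B$ is empty. So part 1 gives
$$\|y^\gamma-y^*\|_\infty\le CR_{\omega^*}(x)\le x^{-1/4}.$$

Let $r_\ell\ge x^{-1/4}$, and choose $y^\ell\in\Gamma_\ell$ within $r_\ell$ of $y^*$. Both $y^*$ and $y^\gamma$ are within $2r_\ell$ of $y^\ell$. So for $y,y'\in\{y^*,y^\gamma\}$,
$$c_{i,r_\ell}(\cdot,y)\le e\,c_{i,5r_\ell}(\cdot,y^\ell)\le e^2c_{i,9r_\ell}(\cdot,y').$$
By (3), $\omega^*(r_\ell)\le C(\omega^\gamma(9r_\ell)+2^\ell/x)$, and likewise with the profiles exchanged. Insert these bounds into (8) with $c_1=1/4$. The extra terms sum to $O(x^{-1/2}\log x)=O(1)$. This proves part 2.

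*Step 7. Nonrandom supply.* If $\bar s$ is nonrandom, so is the function $\chi_i(\theta)\in[0,1]$ giving the equilibrium payment of buyer $i$ in the predictable market. By (2), with probability at least $1-\alpha$,
$$|N(\chi_i)-\bar N(\chi_i)|\le\epsilon B_i\ \text{ for all } i,\qquad \epsilon=C\sqrt{\log(2n/\alpha)/B}.$$

Let $u=\max_id_i>0$, and let $A$ be the set of maximizers. If $d=y^\gamma-y^*$, each item paid for by $A$ at $y^*$ is sold entirely to $A$ at $y^\gamma$, at $e^u$ times the price. So $e^u(1-\epsilon)B(A)\le B(A)$. If $d=y^*-y^\gamma$, the roles are reversed, and $e^uB(A)\le(1+\epsilon)B(A)$. ∎

### C.5 Proof of Theorem 6

Put $x=B/n$, which we may take larger than any fixed constant.

*Step 1. Sizes of the rounds.* Let $K=2^L$ be the largest power of two with $4^{-K}\ge x^{-1/4}$. Put $w_\ell=\omega(4^{-2^\ell})$ for $1\le\ell\le L$, and $w_{L+1}=0$. Set $\pi_0=1$, $\pi_1=0$ and
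$$\pi_k=2^{1-\ell}(w_\ell-w_{\ell+1})\quad\text{for }2^{\ell-1}<k\le2^\ell .$$
Let $m_k=\lfloor x\pi_k\rfloor$. Note that $\sum_k\pi_k\le2$.

Using $\sqrt{w_\ell-w_{\ell+1}}\ge\sqrt{w_\ell}-\sqrt{w_{\ell+1}}$ and summing by parts gives
$$\sum_k\sqrt{\pi_k}\ge1+c\sum_\ell2^{\ell/2}\sqrt{w_\ell}.$$
Rounding costs at most $K+1=O(\log x)$ in $\sum_k\sqrt{m_k}$. By (8) and the Cauchy–Schwarz inequality,
$$c\,xR_\omega(x)\le\sum_k\sqrt{m_k}\le C\sqrt{x\log x}.\tag{11}$$

*Step 2. The process.* For each $j\ge2$, run rounds $k=0,\dots,K$. Round $k$ has $m_k$ periods and threshold
$$q_{jk}=\sum_{k'<k}3\cdot4^{-k'}\zeta_{jk'}\in(-4,4).$$
In each period a fair coin decides between an item with zero values and a probe. The probe has $v_1=e^{-4}$, $v_j=e^{-4-q_{jk}}$ and all other values zero.

Let $Z_{jk}$ be the number of probes in the round minus $m_k/2$. Set $\zeta_{jk}=-1$ if $Z_{jk}>0$, and $\zeta_{jk}=1$ otherwise. This phase takes at most $2B\le t/2$ periods.

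Put $y_1=-5$ and $y_j=-5+q_{j,K+1}\in(-9,-1)$. On a probe of round $k$, the log-bid of buyer $j$ minus that of buyer 1 is $q_{j,K+1}-q_{jk}$. This has sign $\zeta_{jk}$ and absolute value at least $2\cdot4^{-k}$. So buyer 1 wins exactly the rounds with $Z_{jk}>0$.

Next give each buyer $i$ a block of $\lfloor t/(2n)\rfloor$ identical items valued only by her. Choose their value so that the total predictable value she wins at $y$ is $Be^{-y_i}$. The value is nonnegative because $2B\le Be^{-y_i}$. It is at most one because $e^9B\le\lfloor t/(2n)\rfloor$. Any remaining items have zero values. Then $\log\beta^*=y$.

*Step 3. The margin profile.* We use only that round-$k$ probes have log-margin at least $4^{-k}$. Let $r<1$, and let $k\ge2$ be the first round with $4^{-k}\le r$, say $2^{\ell-1}<k\le2^\ell$. If there is no such round, nothing is contested at scale $r$.

Only rounds $k,k+1,\dots$ can be contested at scale $r$. They occupy at most $nxw_\ell\le B\omega(r)$ periods, and bids are at most one. Hence $\omega^*\le\omega$, and the process belongs to the class in the theorem.

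*Step 4. The observed equilibrium.* Put $Z=\sum_{j,k}(Z_{jk})_+$ and $Z'=\sum_{j,k}|Z_{jk}|$. Under the allocation at $y$, the realized value of buyer $i$ is $Be^{-y_i}+\xi_i$, where $|\xi_i|\le Z'$ and $\xi_1=e^{-4}Z$.

By (11) and Markov's inequality, $Z'\le Bx^{-1/4}/4$ with probability at least $31/32$. On this event, the numbers
$$y_i-\log(1+e^{y_i}\xi_i/B)$$
are within $4^{-K}/2$ of $y_i$. They preserve the winners, leave log-margins of at least $4^{-k}$, and exhaust all budgets. So they equal $\log\beta_i^\gamma$. By Step 3, $\omega^\gamma\le\omega$. Also $\min_i\beta_i^\gamma\ge e^{-10}$, and
$$\log(\beta_1^*/\beta_1^\gamma)=\log(1+e^{-9}Z/B).\tag{12}$$

The $Z_{jk}$ are independent. Khintchine's inequality gives $\mathbb E(Z_{jk})_+\ge\sqrt{m_k/32}$, while $\mathbb E(Z_{jk})_+^2=m_k/8$. So $\mathbb EZ^2\le4(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/16$. By (11), $\mathbb EZ\ge cBR_\omega(x)$.

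Thus there is a set $\mathcal G$ of item sequences, of probability at least $1/32$, on which
$$\omega^\gamma\le\omega,\qquad \min_i\beta_i^\gamma\ge e^{-10},\qquad \log(\beta_1^*/\beta_1^\gamma)\ge2cR_\omega(x).$$

*Step 5. Arbitrary estimators.* Each sequence in $\mathcal G$ is itself a deterministic process. For that process $\bar s=P_t$, so it belongs to the class and its target is $\beta^\gamma$.

On $\mathcal G$, the estimate $\log\hat\beta_1$ is at distance at least $cR_\omega(x)$ from $\log\beta_1^*$ or from $\log\beta_1^\gamma$. One of these two events, intersected with $\mathcal G$, has probability at least $1/64$. In the first case, the process of Step 2 proves the theorem. In the second, some deterministic sequence in $\mathcal G$ does.

If $2C\le B<Cn$, run the probing phase with only $n'=\lfloor B/C\rfloor$ buyers and $x=B/n'\in[C,2C]$. The other buyers receive only their private blocks. The same argument gives a constant lower bound. ∎

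### C.6 Proof of Theorem 2

Fix $n$ and $b=e^{-11}/n$. Use the process of App C.5 with round $0$ only. The items of the probing phase are independent and determine the later items. All buyers are paced and all log-margins are at least $3$. So $\bar sf$ is linear on a ball of fixed radius around $\beta^*$.

As $t\to\infty$, the observed and bootstrap markets have the same winners as the predictable market, with probability tending to one. Thus (12) holds.

Here $Z$ is a sum of $n-1$ i.i.d. terms, with $\mathbb EZ\ge c\sqrt{nB}$ and $\operatorname{Var}Z\le3(\mathbb EZ)^2/(n-1)$. By Chebyshev's inequality,
$$\log(\beta_1^*/\beta_1^\gamma)\ge c\sqrt{n/B}$$
with probability at least $1-12/(n-1)-o(1)$.

Let $\chi_1\in[0,1]$ be the payment of buyer 1 at $\beta^*$. When the winners agree,
$$\log(\beta_1^b/\beta_1^\gamma)=-\log(P_t^b\chi_1/P_t\chi_1).$$
The bootstrap variance of $tP_t^b\chi_1$ is at most $tP_t\chi_1=B(1+o_p(1))$. By Chebyshev's inequality, with probability tending to one, the logarithms of both endpoints of the percentile interval are within $2/\sqrt{\alpha B}$ of $\log\beta_1^\gamma$.

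If $c\sqrt n>2/\sqrt\alpha$, the limit superior of the coverage is therefore at most $12/(n-1)$. Take $n$ large. ∎
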